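\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\unit}{\mathbf{1}}

\begin{document}

\title{Sharing Information Without Debt: Managed Games in Which No Player Ever Falls Behind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a repeated game in which $N$ players report their observations and baseline actions to a manager, who then suggests a joint action. The manager is called \emph{solvent} if, after every round, every player has earned in total at least what the baseline actions would have paid her. It is shown that one causal solvent manager asymptotically matches every $T$-slot lookahead policy that obeys the same rule. This holds on all sample paths and for any continuous concave objective, with no initial credit and no Slater condition. On every stationary input, the manager matches a solvent manager who knows the entire future. For weighted sums of utilities, the minimax regret over $n$ rounds is $\Theta(\min[n,T\sqrt{nN\log(1/\delta)}])$, where $\delta$ bounds the size of nonzero payoff differences from below, and where $N\geq3$, $T\geq4$, $\delta\leq\min[1/64,1/n]$. The algorithm weights each player by the reciprocal of the surplus she would hold after the action.
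\end{abstract}

\section{Introduction}

This paper concerns the managed games introduced by Neely \cite{neely}. On each round $t\in\{0,1,2,\ldots\}$, each of $N$ players sees part of an event vector $\omega(t)$. She tells a manager what she saw, along with the \emph{baseline} action she would take on her own. The manager replies with a suggested action for everybody. It seeks a large value of a concave function of the average utilities, and it must leave nobody worse off than under the baselines.

Two versions of this promise are treated in \cite{neely}. The first holds in the limit, and the guarantee proved for it lets a player be behind by order $\sqrt t$ at time $t$. The second holds on each round separately, which forbids all exchanges of favors over time. The same work proposes to show the players their running gains, so that they have a reason to keep cooperating. That proposal raises a question about a third promise:

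\emph{Can the manager keep every running gain non-negative at all times, and still compete with a manager who keeps this promise while seeing into the future?}

Under such a promise, whenever the game stops, no player is worse off for having taken part. The difficulty is that all accounts start empty, and there may be no action that refills a given account. A very small surplus of one player, spent on the right round, can unlock a large gain for the others. A manager with lookahead knows which round that is.

\subsection{Results}

The answer is yes. Call a manager \emph{solvent} if it keeps the third promise.

\begin{itemize}
\item For a weighted sum of utilities, a greedy solvent manager has regret at most $10T\sqrt{nN\log(en/\delta)}$ over $n$ rounds against solvent $T$-slot lookahead. Here $\delta$ bounds the size of nonzero payoff differences from below (Theorem \ref{thm:upper}).
\item No solvent manager, even a randomized one, has worst-case regret below a constant times $\min[n,T\sqrt{nN\log(1/\delta)}]$ (Theorem \ref{thm:lower}). For small $\delta$ this fixes the dependence on all four parameters.
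\item For a continuous concave objective, a solvent manager that knows none of $n,T,\delta$ has vanishing average regret for every $T$, on every sample path of every bounded game (Theorem \ref{thm:concave}).
\item On every stationary input, this manager attains the value of a solvent manager with infinite lookahead. Suppose also that the input is ergodic and that, with positive probability, some finite solvent plan benefits everyone. Then it attains the optimum of the original time average problem of \cite{neely} (Theorem \ref{thm:stationary}).
\end{itemize}

\subsection{Prior work on hard balance constraints}

The $T$-slot lookahead benchmark and the comparison of drift over frames come from universal scheduling \cite{sno,universal}. The virtual queues used in \cite{neely} respond to a loss after it has occurred, and so they do not prevent debt. Actual queues are protected from underflow by shifted weights in \cite{huang}, under structural assumptions on the network, and by nonlinear congestion functions for closed stochastic networks in \cite{kanoria}. The trading algorithm of \cite{stock} keeps holdings non-negative and competes with lookahead, in a model where each holding can be replenished by a purchase. Mediators that harm no participant are studied in \cite{mcaleer}. Conservative bandits \cite{wu} protect one cumulative reward on every round, but only up to a fixed fraction of the baseline.

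The closest recent results concern replenishable resources \cite{kumar,bernasconi,chiefari,chen}. They rely on a positive margin of supply. In \cite{chiefari} the margin is a per-round budget plus a guaranteed replenishment rate. The regret bounds scale with its inverse, and the fraction of the optimum guaranteed on adversarial inputs vanishes with it. In \cite{chen} the inventories start at zero and the regret is $\tilde O(\sqrt n)$, but the inputs are i.i.d. and every resource has an exogenous supply with positive mean. In a managed game the margin is exactly zero, because the only action known to be safe is the baseline. The present paper needs no margin, and its finite time bounds need no probability model.

Several ingredients are borrowed. The potential function is the logarithm of Nash's bargaining product \cite{nash}, applied to cumulative gains. Pricing a resource steeply as it runs out is in the spirit of \cite{kanoria}. The passage from linear to concave objectives uses proxy variables \cite{neely,sno} and online gradient steps \cite{zinkevich,agrawal}. The lower bound uses the classical fact that trading at martingale prices has no expected profit. The main new step is Lemma \ref{lem:frame}, in which solvency of the benchmark does the work usually done by a Slater condition.

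\section{Examples}\label{sec:examples}

In an \emph{offer game}, the event is a vector $\omega\in[-1,1]^N$. Player 1 accepts or rejects it, and the other players have one action each. Player $i$ earns $\max[\omega_i,0]$ on acceptance and $\max[-\omega_i,0]$ on rejection. The baseline is to reject. Thus, acceptance changes the running gains by exactly $\omega$. Both examples below have two players and use the sum of utilities.

\subsection{Example 1: Blocking overdrafts is not enough}

Let the offers cycle through
\[ (0.1,\,0),\qquad(-0.1,\,0.2),\qquad(-0.1,\,1). \]
Accepting the first and third offers is solvent and gains $1$ per cycle. The per-round promise allows only the first offer, which gains $0.1$.

Now restrict the drift-plus-penalty algorithm of \cite{neely} to actions that keep it solvent. Its virtual queues are zero after the first offer. For every positive value of its parameter, it therefore accepts the second offer and cannot afford the third. It gains $0.2$ per cycle forever.

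\subsection{Example 2: The benchmark must also be solvent}

Let the offers alternate between $(-1/2,1)$ and $(1,-1/2)$. Accepting both gives each player $1/2$. This is allowed by the 2-slot lookahead problem of \cite{neely}, which checks the constraints only at the end of a frame. However, a solvent manager can never accept anything, whatever it knows. To measure the value of foresight, the benchmark must be held to the same promise as the manager.

\section{The general model}

\subsection{Assumptions}

Let $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_N$ be the set of joint actions. Player $i$ has utility $\hat u_i(\alpha,\omega)$, scaled to lie in $[0,1]$. The action sets, the event set, and the utilities have no other structure. The events $\omega(t)$ and baselines $b(t)\in\mathcal A$ are arbitrary sequences. The manager sees $\omega(t)$ and $b(t)$ and then chooses $\alpha(t)\in\mathcal A$. As in \cite{neely}, reports are truthful and suggestions are followed.

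Write $u(t)=\hat u(\alpha(t),\omega(t))$ and $\overline u(n)=\frac1n\sum_{t<n}u(t)$. Define the gain vectors
\begin{align*}
g(\alpha,t)&=\hat u(\alpha,\omega(t))-\hat u(b(t),\omega(t)),\\
g(t)&=g(\alpha(t),t),\qquad G(t)=\textstyle\sum_{\tau<t}g(\tau).
\end{align*}
The manager is \emph{solvent} if $G_i(t)\geq0$ for all $i$ and $t$.

The objective $\phi:[0,1]^N\to\mathbb R$ is concave and continuous. A game has \emph{resolution} $\delta\in(0,1]$ if each nonzero difference $\hat u_i(\alpha,\omega)-\hat u_i(b,\omega)$ has absolute value at least $\delta$. Every game with finitely many events and actions has a positive resolution. A resolution is assumed only where stated. Logarithms are natural unless a base is shown.

\subsection{Solvent lookahead}

Let $I$ be a finite interval of rounds. A \emph{plan} $\{\alpha^*(t)\}_{t\in I}$ is solvent if
\[ \sum_{\tau\in I,\ \tau\leq t}g_i(\alpha^*(\tau),\tau)\geq0\quad\forall i,\ \forall t\in I. \]
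The baseline plan is solvent. Define
\[ \chi(I)=\sup\ \phi\Big(\frac1{|I|}\sum_{t\in I}\hat u(\alpha^*(t),\omega(t))\Big), \]
where the supremum is over all solvent plans on $I$. Let $\chi_T[k]$ be this value for the frame $\{kT,\ldots,(k+1)T-1\}$. For $n=KT$, the regret of the manager is
\[ \Reg_T(n)=T\sum_{k=0}^{K-1}\chi_T[k]-n\phi(\overline u(n)). \]

\section{Weighted sum of utilities}

This section treats $\phi(u)=\theta\cdot u$, normalized so that $\sum_i|\theta_i|\leq1$. For later use, the decision rule and the two lemmas allow any time-varying weights $\theta(t)$ with $\sum_i|\theta_i(t)|\leq1$.

\subsection{Reserves}\label{sec:rule}

The manager keeps a \emph{reserve} $S_i(t)\geq0$ for each player. An action $\alpha$ is \emph{affordable} if $S_i(t)+g_i(\alpha,t)>0$ for each $i$ with $g_i(\alpha,t)\neq0$. Fix $V>0$. The \emph{score} of an affordable action is
\[ J(\alpha,t)=\frac{\theta(t)\cdot g(\alpha,t)}{V}+\sum_{i=1}^N\frac{g_i(\alpha,t)}{S_i(t)+g_i(\alpha,t)}. \]
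The convention $0/0=0$ is used throughout. Scores are at most $1/V+N$, and the baseline is affordable with score $0$. The \emph{reserve rule} does the following on each round:

\begin{itemize}
\item (Suggestions) Choose an affordable action $\alpha(t)$ whose score $J(t)$ is non-negative and within $1/V^2$ of the supremum over affordable actions.
\item (Reserve update) Set $S_i(t+1)=S_i(t)+g_i(t)$.
\end{itemize}

Say that account $i$ \emph{opens} on round $t$ if $S_i(t)=0<g_i(t)$. On that round the lemmas below allow $S_i(t+1)$ to be any positive number, a freedom used in Section \ref{sec:concave}. A positive reserve stays positive, so each account opens at most once.

Define
\[ \ell_i(t)=\begin{cases}\log\big(S_i(t+1)/S_i(t)\big)&\text{if }S_i(t)>0,\\ 1&\text{if account $i$ opens},\\ 0&\text{otherwise},\end{cases} \]
and put $\ell(t)=\sum_i\ell_i(t)$. Consider any interval of rounds and numbers $0<s_{lo}\leq s_{hi}$. If the first positive value of $S_i$ (when there is one) is at least $s_{lo}$, and its value after the last round is at most $s_{hi}$, then telescoping gives
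\begin{equation}\label{eq:telescope}
\textstyle\sum_t\ell_i(t)\leq\log(e\,s_{hi}/s_{lo}).
\end{equation}

\subsection{Drift analysis}

Put $r(t)=\theta(t)\cdot g(t)$ and define the drift
\[ \Delta(t)=r(t)/V+\ell(t). \]
Let $z_i(t)=\ell_i(t)-g_i(t)/(S_i(t)+g_i(t))$ and $z(t)=\sum_iz_i(t)$. If $S_i(t)=0$ then $z_i(t)=0$. Otherwise,
\begin{equation}\label{eq:z}
z_i(t)=y-1-\log y\geq0,\quad y=S_i(t)/S_i(t+1).
\end{equation}
Therefore
\begin{equation}\label{eq:positive}
\Delta(t)=J(t)+z(t)\geq0.
\end{equation}

The idea of the analysis is that a solvent plan must earn before it spends. Before it can take an action that the manager cannot afford, it must collect gains that are large relative to the manager's reserves. Those opportunities give the manager a large drift. To make this precise, a plan's balance $P\in[0,\infty)^N$ is compared with the reserves through
\[ \rho(S,P)=\sum_{i=1}^N\frac{P_i}{S_i+P_i}. \]

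\begin{lem}\label{lem:round}(One round) Fix a round $t$ and an action $\alpha^*$. Suppose that $P$ and $P'=P+g(\alpha^*,t)$ are non-negative. Put $r^*=\theta(t)\cdot g(\alpha^*,t)$ and
\begin{gather*}
\rho=\rho(S(t),P),\qquad\sigma=\rho(S(t),P'),\\
\rho'=\rho(S(t+1),P').
\end{gather*}

a) If $\rho\leq1/4$, then $\sigma\leq\rho+4\rho^2+J(t)-r^*/V+1/V^2$.

b) If $\sigma\leq1/2$, then $\rho'\leq\sigma+\sigma^2+z(t)$.
\end{lem}

\begin{IEEEproof}
Let $p_i,q_i,p_i'$ be the $i$th terms of $\rho,\sigma,\rho'$. Write $S_i=S_i(t)$ and $g_i^*=P_i'-P_i$.

For part (a), first suppose $S_i=0$. Then $p_i<1$ forces $P_i=0$. Hence $g_i^*\geq0$ and $g_i^*/(S_i+g_i^*)=q_i$. Next suppose $S_i>0$. Then $p_i\leq1/4$ gives $P_i\leq S_i/3$. Hence $S_i+g_i^*>0$ and
\[ \frac{g_i^*}{S_i+g_i^*}\geq\frac{P_i'}{S_i+P_i'}-\frac{P_i}{S_i-P_i}=q_i-\frac{p_i}{1-2p_i}. \]
In both cases $g_i^*/(S_i+g_i^*)\geq q_i-p_i-4p_i^2$. So $\alpha^*$ is affordable, and
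\[ J(t)+1/V^2\geq J(\alpha^*,t)\geq r^*/V+\sigma-\rho-4\rho^2. \]

For part (b), if $S_i(t+1)\geq S_i$ then $p_i'\leq q_i$. Otherwise the ratio $y$ in \eqref{eq:z} exceeds $1$, and $p_i'\leq yq_i$. The inequality $\log(y(1-q_i))\leq y(1-q_i)-1$ rearranges to
\[ yq_i\leq z_i(t)-\log(1-q_i). \]
Also $-\log(1-q)\leq q+q^2$ for $q\in[0,1/2]$. In both cases, then, $p_i'\leq q_i+q_i^2+z_i(t)$. Sum over $i$.
\end{IEEEproof}

\begin{lem}\label{lem:frame}(One frame) Suppose the reserve rule is used on an interval $I$ of $m$ rounds, starting from any non-negative reserves. Let $\alpha^*$ be a solvent plan on $I$, and put $r^*(t)=\theta(t)\cdot g(\alpha^*(t),t)$. Then
\[ \sum_{t\in I}[r^*(t)-r(t)]\leq V\sum_{t\in I}\ell(t)+\frac{21m^3}{V}. \]
\end{lem}

\begin{IEEEproof}
Number the rounds $0,\ldots,m-1$ and define
\[ D_t=\sum_{\tau<t}[\Delta(\tau)-r^*(\tau)/V]. \]
The claim is that $D_m\geq-21m^3/V^2$. By \eqref{eq:positive}, each summand is at least $-1/V$. This proves the claim if $V\leq21m^2$. The claim is also clear if $D_m\geq0$.

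So assume $V>21m^2$ and $D_m<0$. Put $a=m/V$. Then $a\leq1/21$, $21ma^2\leq a$, and
\begin{equation}\label{eq:D}
D_t\leq D_m+(m-t)/V\leq a\quad\text{for }0\leq t\leq m.
\end{equation}
Let $P(t)=\sum_{\tau<t}g(\alpha^*(\tau),\tau)$, which is non-negative by solvency. Put $\rho_t=\rho(S(t),P(t))$ and $\sigma_t=\rho(S(t),P(t+1))$. It will be shown by induction that
\begin{equation}\label{eq:induct}
\rho_t\leq D_t+21ta^2\quad\text{for }0\leq t\leq m.
\end{equation}
Both sides vanish at $t=0$. Suppose \eqref{eq:induct} holds for some $t<m$. By \eqref{eq:D}, $\rho_t\leq2a\leq1/4$. Lemma \ref{lem:round}(a), together with \eqref{eq:positive} and $1/V^2\leq a^2$, gives
\[ \sigma_t\leq D_{t+1}-z(t)+(21t+17)a^2. \]
In particular $\sigma_t\leq2a\leq1/2$, again by \eqref{eq:D}. Lemma \ref{lem:round}(b) now gives
\[ \rho_{t+1}\leq\sigma_t+4a^2+z(t)\leq D_{t+1}+21(t+1)a^2. \]
This completes the induction. Since $\rho_m\geq0$, the case $t=m$ is the claim.
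\end{IEEEproof}

\subsection{Performance for weighted utilities}

\begin{thm}\label{thm:upper}(Performance) Use the reserve rule with $\theta(t)=\theta$. Let $K,T$ be positive integers, let $n=KT$ and $\delta\in(0,1]$, and put $\Lambda=N\log(en/\delta)$.

a) If $S(0)=0$, the manager is solvent. If, in addition, the game has resolution $\delta$, then
\begin{equation}\label{eq:upper}
\Reg_T(n)\leq V\Lambda+21nT^2/V.
\end{equation}

b) If $S_i(0)=\delta$ for all $i$, then in every game \eqref{eq:upper} holds and $G_i(t)>-\delta$ for all $i,t$.

c) For $V=T\sqrt{21n/\Lambda}$, the right side of \eqref{eq:upper} is at most $10T\sqrt{nN\log(en/\delta)}$.
\end{thm}

\begin{IEEEproof}
One has $G(t)=S(t)-S(0)$, which gives the claims about $G(t)$. Apply Lemma \ref{lem:frame} to each frame, take the supremum over its solvent plans, and sum. The baseline utilities cancel, leaving
\[ \Reg_T(n)\leq V\sum_{t<n}\ell(t)+21nT^2/V. \]
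In both (a) and (b), the first positive value of a reserve is at least $\delta$. In (a) its final value is at most $n$, so \eqref{eq:telescope} gives $\sum_t\ell(t)\leq\Lambda$. In (b) no account opens, so $\sum_t\ell_i(t)\leq\log((n+\delta)/\delta)\leq\log(en/\delta)$. Part (c) holds because $2\sqrt{21}<10$.
\end{IEEEproof}

\subsection{A matching lower bound}

\begin{thm}\label{thm:lower}(Converse) Let $N\geq3$, $T\geq4$, $n=KT$, and $0<\delta\leq\min[1/64,1/T]$. Let $\phi(u)=u_N$. There is an offer game with finitely many events and resolution $\delta$ such that every causal solvent manager, possibly randomized, has
\[ \E[\Reg_T(n)]\geq\frac1{576}\min\Big[n,\ T\sqrt{nN\log(1/\delta)}\Big] \]
on some fixed sequence of offers. If the manager need only keep $G_i(t)\geq-\delta$, the bound decreases by at most $NT\sqrt\delta$.
\end{thm}

It suffices to prove the bound on average over a random sequence of offers that is independent of the manager. The proof has three parts.

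\begin{IEEEproof}(Part 1) This part constructs the offers. Players $1,\ldots,N-2$ play the role of risky assets, and player $N-1$ that of cash. Put
\begin{gather*}
h=\lfloor(T-1)/3\rfloor,\quad w=h+\tfrac12,\quad L=\log(1/\delta),\\
R=\Big\lceil\frac{Kh}{N-2}\Big\rceil,\quad\epsilon=\min\Big[\frac1{4w},\sqrt{\frac L{8R}}\Big].
\end{gather*}
Let $\unit_i$ be the $i$th unit vector and let $c=\unit_{N-1}+\frac12\unit_N$. Each player $i\leq N-2$ has a \emph{lot size} $a_i$, initially $\sqrt\delta$. There are $Kh$ \emph{trades}, assigned to these players in cyclic order, so that each gets at most $R$. Every frame proceeds as follows.

\begin{itemize}
\item (Grant) One round has the offer $c$.
\item (Trades) There follow $h$ trades of two rounds each. A trade assigned to $i$ is \emph{live} if $a_i\in[\delta,1]$ at its start. Its first offer is then $a_i\unit_i-c$. Next, an independent fair sign $\xi$ is drawn. The second offer is $c-a_i\unit_i+w\epsilon\xi\unit_N$, after which $a_i$ is replaced by $a_i/(1+\epsilon\xi)$. A trade that is not live has two zero offers and leaves $a_i$ unchanged.
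\item (Payout) The next $h$ rounds have the offer $\unit_N-\frac1h\unit_{N-1}$. Any remaining rounds have zero offers.
\end{itemize}

Only finitely many offers can occur. Since $w\epsilon\leq1/4$ and $1/h\geq\delta$, each nonzero entry has absolute value in $[\delta,1]$.
\end{IEEEproof}

\begin{IEEEproof}(Part 2) This part shows that $\E[G_N(n)]\leq Kw$ for a causal solvent manager. Define prices $\pi_N=1$ and $\pi_{N-1}=h$. For $i\leq N-2$, start with $\pi_i=w/\sqrt\delta$, and multiply $\pi_i$ by $1+\epsilon\xi$ at the moment a sign $\xi$ is drawn for $i$. Thus $\pi_ia_i=w$ at the start of each trade.

At the prices in force when it is offered, a grant has value $\pi\cdot c=w$, and every other offer has value $0$. For instance, the second offer of a live trade has value $w-w(1+\epsilon\xi)+w\epsilon\xi=0$. Now consider the wealth $W=\pi\cdot G$. Accepted offers add at most $Kw$ to it. Each price change adds a term of mean zero, because the sign is independent of everything before it. So the final wealth satisfies $\E[W]\leq Kw$. Solvency gives $G_N(n)\leq W$.

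If balances may fall to $-\delta$, then instead $G_N(n)\leq W+\delta\sum_{i<N}\pi_i$. The prices are martingales, so the last term has mean $\delta h+(N-2)w\sqrt\delta\leq NT\sqrt\delta$.
\end{IEEEproof}

\begin{IEEEproof}(Part 3) This part evaluates a lookahead plan. In each frame, accept the grant, both offers of each live trade with $\xi=1$, and all payouts. The plan holds at least $c$ before each trade and before the payouts, so it is solvent. It gives player $N$ a gain of $w$ per frame, plus $w\epsilon$ per accepted trade.

Each trade is live with probability at least $1/2$. To see this, let $X_k$ be a product of $k$ independent factors $1+\epsilon\xi$. Until it leaves $[\delta,1]$, a lot size follows $\sqrt\delta/X_k$. Leaving therefore requires $X_k$ or $1/X_k$ to exceed $\delta^{-1/2}$ for some $k\leq R$. The process $X_k$ is a positive martingale with mean $1$, and $1/X_k$ is a submartingale with
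\[ \E[1/X_R]=(1-\epsilon^2)^{-R}\leq e^{2\epsilon^2R}\leq\delta^{-1/4}. \]
By Doob's maximal inequality, the probability of leaving is at most $\delta^{1/2}+\delta^{1/4}<1/2$.

So each trade is accepted with probability at least $1/4$. With Part 2, this gives $\E[\Reg_T(n)]\geq Khw\epsilon/4$ for a solvent manager. Note that $T/6\leq h\leq T/3$ and $N-2\geq N/3$. If $R=1$, then $w\epsilon=1/4$. If $R\geq2$, then $R\leq2Kh/(N-2)\leq2n/N$. In either case
\[ w\epsilon\geq\tfrac1{24}\min\big[1,\ T\sqrt{NL/n}\big]. \]
Since $Kh/4\geq n/24$, the theorem follows.
\end{IEEEproof}

\subsection{Discussion}

Regret for a normalized weighted sum is never more than $n$. If $\delta\leq\min[1/64,1/n]$, then $\log(en/\delta)\leq3\log(1/\delta)$. For such $\delta$, and for $N\geq3$ and $T\geq4$, the minimax regret is therefore
\[ \Theta\Big(\min\big[n,\ T\sqrt{nN\log(1/\delta)}\big]\Big) \]
with absolute constants. In this range, average regret can be made to vanish if and only if $T=o(\sqrt{n/(N\log(1/\delta))})$. For the larger values of $\delta$ covered by Theorem \ref{thm:lower}, a gap of at most $O(\sqrt{\log n})$ remains between the two bounds.

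Letting $\delta\to0$ in Theorem \ref{thm:lower} shows that no solvent manager has a convergence rate that is uniform over all games. Yet very little credit restores uniformity. By Theorem \ref{thm:upper}(b), an overdraft of $n^{-100}$ suffices for regret $O(T\sqrt{nN\log n})$ in every game. The next section shows that convergence itself needs no overdraft at all.

\section{Concave function of utilities}\label{sec:concave}

Add a constant to $\phi$ so that $0\leq\phi\leq\phi^{max}$. With $\norm{\cdot}$ the Euclidean norm, define
\[ \mu(M)=\max_{\gamma,u\in[0,1]^N}\big[\phi(\gamma)-\phi(u)-M\norm{\gamma-u}\big]\geq0. \]
Uniform continuity gives $\mu(M)\to0$ as $M\to\infty$. If $\phi$ has a Lipschitz constant $M>0$, then $\mu(M)=0$, and one sets $M_j=M$ for all $j\geq0$. Otherwise, as for $\phi(u)=\sum_i\sqrt{u_i}$, set $M_j=j+1$.

\subsection{General algorithm}

Epoch $j\in\{0,1,2,\ldots\}$ consists of the $2^j$ rounds starting with round $2^j-1$. Put $V_j=2^{j/2}$ and $\eta_j=M_j/(V_j\sqrt N)$. The manager keeps a vector $\lambda(t)$, which is reset to $0$ at the start of each epoch.

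A reserve may become extremely small during an epoch. To give later epochs a safe starting level, the manager withholds part of each player's first gain and releases it gradually. Let $d_i$ be the first nonzero gain of player $i$, with $d_i=1$ if there is none. On round $t$ of epoch $j$, the manager does the following:

\begin{itemize}
\item (Reserves) Set $S_i(t)=0$ if all earlier gains of player $i$ are zero. Otherwise set $S_i(t)=G_i(t)-2^{-j-1}d_i$.
\item (Proxy variables) Choose $\gamma(t)\in[0,1]^N$ to maximize $\phi(\gamma)-\lambda(t)\cdot\gamma$.
\item (Suggestions) Choose $\alpha(t)$ as in Section \ref{sec:rule}, with $V=V_j$ and $\theta(t)=\lambda(t)/(M_j\sqrt N)$.
\item (Weight update) Let $\lambda(t+1)$ be the projection of $\lambda(t)+\eta_j(\gamma(t)-u(t))$ onto the ball $\norm\lambda\leq M_j$.
\end{itemize}

The algorithm uses no horizon, frame size, or resolution.

\subsection{Performance analysis}

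\begin{thm}\label{thm:concave}(Arbitrary sample paths) In every game and on every sample path:

a) The manager is solvent.

b) Let $n=KT$ for positive integers $K,T$. Put $j_n=\lfloor\log_2n\rfloor$ and $\Lambda_n=\sum_i\log(2en^2/d_i)$. Then
\begin{align*}
\Reg_T(n)\leq{}&4M_{j_n}\sqrt{nN}\,(\Lambda_n+23T^2)\\
&+\phi^{max}Tj_n+\sum_{j=0}^{j_n}2^j\mu(M_j).
\end{align*}

c) For every $T$, one has $\limsup_{K\to\infty}\Reg_T(KT)/(KT)\leq0$ and
\[ \liminf_{n\to\infty}\phi(\overline u(n))\geq\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\chi_T[k]. \]
\end{thm}

\begin{IEEEproof}
Within epoch $j$ the reserves follow the reserve rule, except that an account opens at $(1-2^{-j-1})d_i$. Affordability makes $d_i$ positive. On entry to epoch $j$, each open reserve is raised by $2^{-j-1}d_i$. This release is regarded as occurring between rounds, and it is not counted in $\ell(t)$. Open reserves are thus always positive, which proves (a).

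To prove (b), fix $j\leq j_n$ and drop the subscript from $V_j,M_j,\eta_j$. Let $I$ be the set of rounds of epoch $j$ before time $n$, and let $m=|I|\leq V^2$. The first positive value of $S_i$ in the epoch is at least $2^{-j-1}d_i\geq d_i/(2n)$. Its value after $I$ is at most $n$. So \eqref{eq:telescope} gives $\sum_{t\in I}\ell(t)\leq\Lambda_n$.

Put $\nu(t)=\gamma(t)-u(t)$ and $f(t)=\phi(\gamma(t))-\lambda(t)\cdot\nu(t)$. For any $\lambda$ with $\norm\lambda\leq M$, the weight update (before any reset) satisfies
\begin{align*}
\norm{\lambda(t+1)-\lambda}^2\leq{}&\norm{\lambda(t)-\lambda}^2\\
&+2\eta(\lambda(t)-\lambda)\cdot\nu(t)+\eta^2N.
\end{align*}
Summing over $I$ and optimizing over $\lambda$ gives
\[ \sum_{t\in I}\lambda(t)\cdot\nu(t)\geq M\Big\|\sum_{t\in I}\nu(t)\Big\|-\frac{M^2}{2\eta}-\frac{\eta Nm}2. \]
The two subtracted terms total at most $MV\sqrt N$. Let $\overline u_I$ be the average of $u(t)$ over $I$. Jensen's inequality and the definition of $\mu$ give
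\begin{equation}\label{eq:fupper}
\sum_{t\in I}f(t)\leq m\phi(\overline u_I)+m\mu(M)+MV\sqrt N.
\end{equation}

Next, cut $I$ at the frame boundaries into pieces $F$ with $|F|\leq T$. Take a solvent plan on $F$, with utilities $u^*(t)$ and average utility $\gamma^*$. By the choice of $\gamma(t)$,
\begin{align*}
f(t)\geq{}&\phi(\gamma^*)+\lambda(t)\cdot(u^*(t)-\gamma^*)\\
&-M\sqrt N\,[r^*(t)-r(t)].
\end{align*}
The vectors $u^*(t)-\gamma^*$ sum to zero over $F$ and have norm at most $\sqrt N$. Also, $\lambda(t)$ moves by at most $\eta\sqrt N$ per round. Hence the middle term sums to at least $-\eta N|F|^2=-M\sqrt N|F|^2/V$. Since $\sum_i|\theta_i(t)|\leq1$, Lemma \ref{lem:frame} applies to the last term. Taking the supremum over plans,
\[ \sum_{t\in F}f(t)\geq|F|\chi(F)-M\sqrt N\Big[V\sum_{t\in F}\ell(t)+\frac{22|F|T^2}V\Big]. \]
Sum over the pieces and use \eqref{eq:fupper} and $m\leq V^2$:
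\begin{align*}
m\phi(\overline u_I)\geq{}&\sum_F|F|\chi(F)-m\mu(M)\\
&-MV\sqrt N(\Lambda_n+23T^2).
\end{align*}

Now sum over $j\leq j_n$. By concavity, the left sides total at most $n\phi(\overline u(n))$. At most $j_n$ frames are cut by epoch boundaries, and every other frame is one of the pieces. So the terms $|F|\chi(F)$ total at least $T\sum_k\chi_T[k]-\phi^{max}Tj_n$. Finally, $\sum_{j\leq j_n}V_j\leq4\sqrt n$. This proves (b).

On a fixed sample path the $d_i$ are positive constants. Since $M_{j_n}=O(\log n)$ and $\mu(M_j)\to0$, the bound in (b) is $o(n)$. Each coordinate of $\overline u(n)$ differs from that of $\overline u(T\lfloor n/T\rfloor)$ by at most $T/n$. Part (c) follows by uniform continuity.
\end{IEEEproof}

\section{Infinite future knowledge}

For a given sample path, let $v^{avg}$ be the supremum of $\liminf_n\phi(\overline u(n))$ over all action sequences, causal or not, that satisfy
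\begin{equation}\label{eq:avg}
\liminf_{t\to\infty}G_i(t)/t\geq0\quad\forall i.
\end{equation}
This is the value of the infinite future knowledge problem of \cite{neely}. It permits unbounded debt. Example 2 shows that a solvent manager cannot always attain it. The next lemma gives a condition under which debt is of no use.

\begin{lem}\label{lem:mix}(Removing debt) Fix a sample path. Suppose that some solvent sequence $\alpha^\circ$ has $G_i^\circ(t)\geq ct$ for all $i$ and all large $t$, where $c>0$. Then $v^{avg}$ is unchanged if the supremum is restricted to solvent sequences.
\end{lem}

\begin{IEEEproof}
Let $\alpha^*$ satisfy \eqref{eq:avg}. Fix $\beta\in(0,1)$ and put $\kappa=\beta c/4$. Choose $t_0$ so that $G_i^\circ(t)\geq ct$ and $G_i^*(t)\geq-\kappa t$ for all $i$ and $t\geq t_0$, and so that $N\sum_{t>t_0}e^{-\kappa^2t/2}<1$. Put $w_t=0$ for $t\leq t_0$, and
\[ w_{t+1}=\min[1-\beta,\ w_t+\kappa/(t+1)]\quad\text{for }t\geq t_0. \]
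Independently on each round, use $\alpha^*(t)$ with probability $w_t$ and $\alpha^\circ(t)$ otherwise. The resulting gains satisfy
\begin{align*}
\E[G(t)]={}&w_tG^*(t)+(1-w_t)G^\circ(t)\\
&-\sum_{\tau<t}(w_t-w_\tau)(g^*(\tau)-g^\circ(\tau)).
\end{align*}
Moreover,
\[ \sum_{\tau<t}(w_t-w_\tau)=\sum_{\tau<t}(\tau+1)(w_{\tau+1}-w_\tau)\leq\kappa t. \]
So $\E[G_i(t)]\geq(-\kappa+4\kappa-2\kappa)t=\kappa t$ for $t>t_0$. Hoeffding's inequality gives $\Pr[G_i(t)<0]\leq e^{-\kappa^2t/2}$. Up to time $t_0$ the sequence agrees with $\alpha^\circ$. It is therefore solvent with positive probability.

Eventually $w_t=1-\beta$. By the strong law of large numbers, $\overline u(t)-(1-\beta)\overline u^*(t)-\beta\overline u^\circ(t)\to0$ with probability 1. Hence some solvent sequence has $\limsup_t|\overline u_i(t)-\overline u_i^*(t)|\leq\beta$ for all $i$. Let $\beta\to0$ and use uniform continuity of $\phi$.
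\end{IEEEproof}

Now let $(\omega(t),b(t))$ be a stationary process that is not influenced by the manager. No mixing condition is imposed. Assume that the values $\chi(I)$ and the events below are measurable, as they are for countable action sets and measurable utilities.

The following form of Kingman's theorem \cite{kingman} is used. Let $X(s,t)$, for integers $0\leq s<t$, be random variables with $X(s,t)/(t-s)$ uniformly bounded. Suppose $X(s,t)$ is $X(0,t-s)$ evaluated on the stationary input shifted by $s$, and $X(0,t)\geq X(0,s)+X(s,t)$. Then $X(0,n)/n$ converges with probability 1.

\begin{thm}\label{thm:stationary}(Stationary inputs) Use the algorithm of Section \ref{sec:concave} on a stationary input.

a) With probability 1, the following limits exist and agree:
\[ \lim_{n\to\infty}\phi(\overline u(n))=\lim_{n\to\infty}\chi(\{0,\ldots,n-1\}). \]

b) Suppose the input is also ergodic and that, with positive probability, some finite solvent plan starting on round $0$ gives every player a positive total gain. Then the limit equals $v^{avg}$ with probability 1.
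\end{thm}

\begin{IEEEproof}
Put $X(s,t)=(t-s)\chi(\{s,\ldots,t-1\})$. Two solvent plans on adjacent intervals join into a solvent plan. With concavity of $\phi$, this gives $X(0,t)\geq X(0,s)+X(s,t)$. So $X(0,n)/n$ converges with probability 1 to a random variable $v$. By bounded convergence, $\E[\chi_T[0]]\to\E[v]$ as $T\to\infty$.

By Birkhoff's ergodic theorem for the shift by $T$, the average $\frac1K\sum_{k<K}\chi_T[k]$ converges with probability 1 to some $Y_T$ with $\E[Y_T]=\E[\chi_T[0]]$. The manager's own actions form a solvent plan on $\{0,\ldots,n-1\}$. Together with Theorem \ref{thm:concave}(c), this gives
\[ \sup_TY_T\leq\liminf_n\phi(\overline u(n))\leq\limsup_n\phi(\overline u(n))\leq v \]
with probability 1. The left side has mean at least $\E[v]$, so equality holds throughout with probability 1. This proves (a).

For (b), there are an integer $m$ and numbers $c_0,p>0$ such that, with probability $p$, rounds $0,\ldots,m-1$ admit a solvent plan that gives each player at least $c_0$. By ergodicity, the starting times of such windows have density $p$. Selecting windows greedily yields disjoint ones whose starting times have lower density at least $p/m$. Follow the plans on these windows and the baseline elsewhere. This sequence satisfies the hypothesis of Lemma \ref{lem:mix}, so $v^{avg}$ is the supremum over solvent sequences. No solvent sequence has value above $v$, and by (a) the manager attains $v$.
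\end{IEEEproof}

\section{Conclusion}

A game manager can promise that no player is ever behind her baseline and still compete with foresight. On every sample path, one causal algorithm asymptotically matches each finite lookahead policy that makes the same promise. On stationary inputs it matches infinite lookahead. For weighted sums and small resolution $\delta$, the minimax regret is of order $\min[n,T\sqrt{nN\log(1/\delta)}]$. Two quantitative gaps remain: the factor $\sqrt{\log n}$ for games with coarse resolution, and the factor $T^2$, in place of $T$, in the bound for the algorithm that does not know the frame size.

\end{document}
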